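# The Sharp Kolmogorov Bound in Program Synthesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clift, Murfet and Wallbridge relate the real log canonical threshold $\lambda$ of a deterministic synthesis problem $q$, for Turing machines with $M$ states and $N$ symbols, to its Kolmogorov complexity by the inequality $\lambda\le\frac12(M+N)\mathfrak c(q)$. We show that the optimal coefficient is $2^{-s}$, where $s$ is the number of steps between the halting of the program and the reading of its output. For decision problems, with the halting tuples listed last in the code, we prove $\lambda\le(M+N)(2^{-s}\mathfrak c_s(q)+3)$, where $\mathfrak c_s$ is the complexity among programs with $s$ spare steps. For every $s$ we construct problems with $\lambda\sim2^{-s}(M+N)\mathfrak c(q)$. Thus the original inequality fails without spare time, and improves exponentially with it.

## 1 Introduction

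A Bayesian learner searching for a program meets two notions of simplicity. One is the length of a code. The other is geometric: once codes are relaxed to probability distributions, the learner favours solutions surrounded by a large volume of approximate solutions. This volume is measured by the real log canonical threshold (RLCT) $\lambda$ of singular learning theory (Watanabe, 2009). At what rate is program length converted into RLCT?

Clift et al. (2021, Theorem 4.1) state the answer
$$\lambda\le\tfrac12(M+N)\,\mathfrak c(q),\tag{1}$$
obtained by counting the parameters that a shortest program uses. Their framework was developed by Waring (2021) and by Murfet and Troiani (2025), who show that a machine which corrects errors at run time has a small local RLCT. Snikkers et al. (2026, Appendix C) give a one-parameter example in which the order of vanishing of the loss grows linearly with the timeout. In another direction, Troiani and Murfet (2026) use the RLCT to bound Solomonoff code lengths. To our knowledge the sharpness of (1) has not been addressed.

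We answer the question in the original model. The missing quantity is time. Each step between the halting of a program and the timeout can halve the cost of every instruction in it, and in the worst case no machine does asymptotically better.

### 1.1 Contributions

- We prove an upper bound with coefficient $2^{-s}$ for a program with $s$ spare steps (Theorem 4.1). It needs no extra states or symbols when the halting tuples are listed last. A version for arbitrary listings needs one unused symbol per output.
- We prove that $2^{-s}$ is the exact asymptotic coefficient, for every $s$ and every listing (Theorem 4.2). The lower bound is global: it accounts for all machines that solve the problem.
- We give a lower bound for every deterministic problem with a classical solution, in terms of a program length discounted by time (Theorem 3.3).
- We give an explicit counterexample to (1) with 14 states and 3 symbols (Example 3.4).

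Three ideas are borrowed. The threshold of a monomial ideal is computed by its Newton polyhedron (Howald, 2001; Lin, 2017). Repeated restoration of a noisy signal goes back to von Neumann (1956), and the link between error correction and the RLCT is due to Murfet and Troiani (2025, §7.1). Our hard problems are found by counting, as in Shannon (1949).

## 2 Preliminaries

We recall the model of Clift et al. (2021). Fix an alphabet $\Sigma$ with blank $\square$, a set of states $Q$ with initial state $\mathrm{init}$, and a timeout $t\ge1$. Put $N=|\Sigma|\ge2$ and $M=|Q|\ge2$. A *tuple* is a pair $j=(\sigma,z)\in\Sigma\times Q$. A *code* assigns to each tuple a symbol to write, a next state and a direction. Codes are the vertices of the product of simplices
$$W=\prod_j\Delta\Sigma\times\Delta Q\times\Delta\{-1,0,1\},\qquad\dim W=MN(M+N).$$
The components of $w\in W$ are written $w_j^\Sigma,w_j^Q,w_j^D$. The description tape lists the tuples in some order $<$, which Clift et al. leave unspecified.

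**The relaxed step.** A relaxed configuration consists of a distribution $S$ on $Q$ and a distribution $P_k$ on $\Sigma$ for each position $k\in\mathbb Z$ relative to the head. For $j=(\sigma,z)$ set
$$\mu_j=P_0(\sigma)S(z),\qquad\pi_j=\mu_j\prod_{l>j}(1-\mu_l),\qquad\pi_\emptyset=\prod_l(1-\mu_l).$$
Here $\pi_j$ is the probability that $j$ is the last tuple to match, and $\pi_\emptyset$ is the probability that none matches. One cycle of the staged pseudo-UTM (Clift et al., 2021, Appendix I) is
$$\begin{aligned}
S'&=\pi_\emptyset S+\textstyle\sum_j\pi_jw_j^Q,&\qquad A&=\pi_\emptyset P_0+\textstyle\sum_j\pi_jw_j^\Sigma,\\
D&=\pi_\emptyset[0]+\textstyle\sum_j\pi_jw_j^D,&P'_k&=\textstyle\sum_dD(d)\,\widetilde P_{k+d},
\end{aligned}\tag{2}$$
where $[0]$ is the point mass at direction $0$, $\widetilde P_0=A$, and $\widetilde P_k=P_k$ for $k\ne0$. We start in state $\mathrm{init}$ on the first letter of the input $x$, with blanks outside $x$. The model $p(\cdot|x,w)$ is the state distribution after $t$ steps.

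**Synthesis problems.** A deterministic synthesis problem $q$ consists of an input distribution $q(x)$ with support $X\subseteq\Sigma^*$ and a function $f:X\to Q$. Put $Y=f(X)$ and $r=|Y|$. A *decision problem* has $r=2$. A *classical solution* is a code whose state after $t$ steps is $f(x)$ for every $x\in X$, and we assume that one exists. The prior is uniform, and
$$K(w)=-\sum_xq(x)\ln p(f(x)|x,w),\qquad\lambda=\sup\Big\{\gamma\ge0:\int_WK^{-\gamma}\,dw<\infty\Big\}.$$
Equivalently, $-\lambda$ is the largest pole of the zeta function of $K$.

**Complexity and slack.** A machine $T$ *uses* $M'$ states and $N'$ symbols if it is defined over subsets $Q'\subseteq Q$ and $\Sigma'\subseteq\Sigma$ of these sizes, containing $\mathrm{init}$, the blank and the input letters. The Kolmogorov complexity $\mathfrak c(q)$ is the least $M'N'$ among machines giving classical solutions.

Suppose $\mathrm{init}\notin Y$. We say that $T$ solves $q$ with *slack* $s$ if, on each $x\in X$, it first enters $Y$ within $t-s$ steps, and the state entered is $f(x)$. Thus $Y$ is its set of halting states. We write $\mathfrak c_s(q)$ for the least $M'N'$ among such machines.

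We say that *halting tuples come last* if $(\sigma,z)<(\sigma,y)$ for all $\sigma\in\Sigma$, $z\notin Y$ and $y\in Y$. Both lexicographic orders have this property when $Y$ ends the list of states.

## 3 Program Synthesis as Linear Programming

Fix a code $u$. Its *error coordinates* are the coordinates of $W$ that vanish at $u$. Each tuple has $M+N$ of them: $M-1$ state errors, $N-1$ symbol errors and two direction errors. A *weighting* $a$ assigns a number $a_i\ge0$ to each error coordinate. Its cost is $|a|=\sum_ia_i$.

Put $\kappa=1/\max(M,N,3)$, and for $0<\epsilon\le 1$ let $w_\epsilon\in W$ have error coordinates $\kappa\epsilon^{a_i}$. Since $1-\mu_l=\sum_{j\ne l}\mu_j$, every probability in (2), and its complement, is a polynomial $F$ with nonnegative coefficients in the full set of coordinates (compare Clift et al., 2021, Lemma B.2). Hence $F(w_\epsilon)\asymp\epsilon^{v(F)}$ as $\epsilon\to0$. The *order* $v(F)$ is the least weight of a monomial of $F$, where non-error coordinates have weight zero and $v(0)=\infty$. We have
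$$v(FG)=v(F)+v(G),\qquad v(F+G)=\min(v(F),v(G)).$$
Moreover $F\ge G$ on $W$ implies $v(F)\le v(G)$, and $F(u)>0$ implies $v(F)=0$.

**Definition 3.1.** A weighting at a classical solution $u$ is *admissible* if $v\big(1-p(f(x)|x,\cdot)\big)\ge1$ for all $x\in X$.

Admissibility is a finite system of linear inequalities in $a$. The Newton polyhedron formula takes the following form.

**Lemma 3.2.** *The RLCT $\lambda$ is the least cost of an admissible weighting at a classical solution.*

The proof is in Appendix A. To bound $\lambda$ from below we must therefore show that errors survive until the timeout.

Call step $i$ of a run *live* if the state changes at some step $k$ with $i\le k\le t$. Consider all runs of $u$ on inputs in $X$. Let $\alpha_j(u)$ be the latest step at which the tuple $j$ is used. Let $\beta_j(u)$ be the latest live step that scans a cell last written by $j$. Each is $-\infty$ if there is no such step.

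**Theorem 3.3.** *For every order of the tuples,*
$$\lambda\ \ge\ \min_u\sum_j\Big[(M-1)\,2^{\alpha_j(u)-t}+(N-1)\,2^{\beta_j(u)-t}\Big],$$
*where $u$ ranges over classical solutions. In particular $\lambda\ge r(M-1)$.*

The proof is in Appendix B.

**Example 3.4 (`countOnes`).** Let $Q=\mathbb Z/M$, $\mathrm{init}=0$, $\Sigma=\{\square,0,1\}$ and $t=M$. Let $q(x)$ be uniform on $\{0,1\}^M$ and let $f(x)=\sum_ix_i\bmod M$. The obvious counter gives $\mathfrak c(q)\le3M$.

Every solution must scan the last letter, so it moves right during its first $M-1$ steps. Prefixes of length $M-1$ realise all $M$ residues, and different residues must lead to different states. Thus $2M$ tuples are used at step $t$. For $M\ge14$, Theorem 3.3 gives
$$\lambda\ge2M(M-1)>\tfrac12(M+3)\cdot3M,$$
contradicting (1).

**Remark 3.5.** The factor $\frac12$ in (1) comes from a codimension bound that requires $K$ to vanish to second order. Solutions of a deterministic problem lie on the boundary of $W$, where $K$ can vanish to first order. With this corrected, the argument of Clift et al. gives Theorem 4.1(i) below.

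## 4 Kolmogorov Complexity and Time

Our first main result converts slack into a smaller RLCT.

**Theorem 4.1.** *Let $q$ be a deterministic synthesis problem.*

*(i) For every order of the tuples, $\lambda\le(M+N)\mathfrak c(q)$.*

*Suppose further that a machine using $M'$ states and $N'$ symbols solves $q$ with slack $s$.*

*(ii) If halting tuples come last and $r\le N$, then*
$$\lambda\le(M+N)\Big(2^{-s}(M'-r)N'+\tfrac12r(r+1)\Big).$$
*In particular, decision problems then satisfy $\lambda\le(M+N)\big(2^{-s}\mathfrak c_s(q)+3\big)$.*

*(iii) For every order of the tuples, if $N'\le N-r$, then*
$$\lambda\le(M+N)\Big(2^{-s}(M'-r)N'+\tfrac12r(M+N)\Big).$$

The proof is in Appendix C. It arranges that, after halting, each step doubles the order of the error until that order reaches one.

The second main result shows that the coefficient $2^{-s}$ is exact. Put
$$b=\lceil\log_2\max(M,N)\rceil,\qquad\eta=\frac1b+\frac b{\min(M,N)}.$$
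Thus $\eta\to0$ when $M,N\to\infty$ and each is subexponential in the other.

**Theorem 4.2.** *There are absolute constants $C,\eta_0>0$ with the following property. Let $\eta\le\eta_0$, $s\ge0$ and $t=b+3+s$. Fix any order of the tuples and any two output states other than $\mathrm{init}$. Then there is a decision problem $q$ with these outputs, solved with slack $s$ by a machine using $N-2$ symbols, such that*
$$\mathfrak c(q)\ge(1-C\eta)MN,\qquad\lambda\ge(1-C\eta)\,2^{-s}(M+N)MN.$$

The proof, in Appendix D, shows that almost every member of an explicit family has these properties. Since $\mathfrak c(q)\le\mathfrak c_s(q)\le MN$, the two theorems combine to give an asymptotic equality.

**Corollary 4.3.** *For the problems of Theorem 4.2, with $s$ fixed and arbitrary orders of the tuples,*
$$\frac{\lambda}{(M+N)\,\mathfrak c(q)}\longrightarrow2^{-s}\qquad\text{as }\eta\to0.$$
*If halting tuples come last, then uniformly in $s$,*
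$$\lambda=(1+O(\eta))\,2^{-s}(M+N)\,\mathfrak c(q)+O(M+N).$$
*Both statements also hold with $\mathfrak c_s(q)$ in place of $\mathfrak c(q)$.*

**Remark 4.4.** The case $s=0$ shows that the constant $1$ in Theorem 4.1(i) is optimal. The constant in (1) belongs to $s=1$: for $r=2$ and $N'\ge3$, part (ii) then gives $\lambda\le\frac12(M+N)M'N'$. Both summands of $M+N$ are needed, because Theorem 4.2 allows $M\gg N$ and $N\gg M$. An additive term is also needed, because $\lambda\ge r(M-1)$.

**Remark 4.5.** Murfet and Troiani (2025, Lemma 2.11) smooth the labels, for finite $X$, and obtain a loss comparable near its zeros to $\sum_xq(x)(1-p(f(x)|x,w))^2$. This is in turn comparable to $K^2$ there. Their learning coefficient is therefore $\lambda/2$, and all our bounds transfer to their model with this factor.

## 5 Discussion

In this model the RLCT depends on both the length of a program and its running time. In the worst case one spare step is worth as much as halving the program, and Theorem 3.3 limits how much any machine can gain from the time remaining.

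The proofs use the propagation rule (2), which treats separate reads as independent and lets later matches override earlier ones. We make no claim for other relaxations, including propagation of the full joint distribution. We have also not determined the best additive terms in Theorem 4.1. For decision problems with $N=O(M)$, the one in part (ii) has the right order.

## A The Linear Program

*Proof of Lemma 3.2.* Put $E=\sum_xq(x)(1-p(f(x)|x,\cdot))$. The polynomial $p(f(x)|x,\cdot)$ depends only on $f(x)$ and the first $t$ cells of the input. After collecting equal terms, $E$ and $K$ are therefore finite sums. We have $K\ge E$ everywhere, and $K\le2E$ where $E$ is sufficiently small. So we may replace $K$ by $E$ in the definition of $\lambda$. Also $E\not\equiv0$, since a machine that always enters one fixed wrong state is not a solution.

For a code $u$, let $W_u\subseteq W$ be the set on which the entry selected by $u$ is a largest entry of each of the $3MN$ distributions. These sets cover $W$. In the error coordinates $c$ of $u$,
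$$[0,\kappa]^{\dim W}\subseteq W_u\subseteq[0,1]^{\dim W},$$
and the remaining coordinates lie in $[\kappa,1]$ on $W_u$. Since $E$ has nonnegative coefficients,
$$E\asymp\max_{\omega\in\Omega_u}c^\omega\quad\text{on }W_u,$$
where $\Omega_u$ is the finite nonempty set of exponent vectors of $c$ in the monomials of $E$. If $u$ is not a solution then $0\in\Omega_u$, and $E$ is bounded away from zero on $W_u$.

Let $u$ be a solution, so that $0\notin\Omega_u$. Put $\nu(a)=\min_{\omega\in\Omega_u}\langle\omega,a\rangle$. A weighting is admissible exactly when $\nu(a)\ge1$. The least cost $\lambda_u$ of this linear program is attained and lies in $(0,\infty)$. The substitution $c_i=e^{-a_i}$ turns $(\max_\omega c^\omega)^{-\gamma}dc$ into
$$\exp\big(\gamma\nu(a)-|a|\big)\,da.$$
By homogeneity $\nu(a)\le|a|/\lambda_u$, so the integral over $a\ge0$ converges for $\gamma<\lambda_u$. For $\gamma>\lambda_u$, the strictly positive vectors with $\gamma\nu(a)>|a|$ form a nonempty open cone. Its intersection with $\{a:a_i\ge\ln(1/\kappa)\text{ for all }i\}$ has infinite volume, so the integral over $W_u$ diverges. Hence $\lambda=\min_u\lambda_u$. ∎

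## B Persistence of Errors

Fix a code $u$, a weighting $a$ and an input $x$. At step $i$ the ordinary run of $u$ uses the tuple $j_i=(\sigma_i,z_{i-1})$, writes $\sigma'_i$, enters $z_i$ and moves by $d_i$. Evaluating (2) at step $i$, define
$$m_i=v(1-\mu_{j_i}),\qquad e_i=v(1-S'(z_i)),$$
and put $e_0=\infty$. At $w=u$ we have $\mu_{j_i}=1$ and $\mu_l=0$ for $l\ne j_i$. It follows that
$$m_i=\min\big(e_{i-1},\,v(1-P_0(\sigma_i))\big),\qquad v(\pi_\emptyset)=m_i,\qquad v(\pi_{j_i})=v(D(d_i))=0.\tag{3}$$
Three facts will be used repeatedly.

- **(P1)** Follow a cell along the ordinary run. The order of any symbol's probability in that cell cannot increase during a step that scans another cell. This follows from $P'_{k-d_i}\ge D(d_i)\widetilde P_k$.
- **(P2)** Every state error of $j_i$ has weight at least $e_i$. This follows from $S'\ge\pi_{j_i}w^Q_{j_i}$.
- **(P3)** If the cell written at step $i$ is next scanned at step $k$, every symbol error of $j_i$ has weight at least $m_k$. This follows from $P'_{-d_i}\ge D(d_i)\pi_{j_i}w^\Sigma_{j_i}$, (P1) and (3).

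Call step $i<t$ *flat* if $z_i=z_{i-1}$, $d_i\ne0$ and $\sigma'_i=\sigma_{i+1}$.

**Lemma B.1.** *Let $u$ be a classical solution, $a$ an admissible weighting and $x\in X$.*

*(a) $e_i\ge2^{i-t}$ for $1\le i\le t$.*

*(b) If step $i$ is live, then $m_i\ge2^{i-t}$.*

*(c) If some step $k\ge i$ is not flat and step $k+1$ is live, then $m_i\ge2^{i+1-t}$.*

*Proof.* By (2), $1-S'(z_i)\ge\pi_\emptyset(1-S(z_i))$. With (3) this gives
$$e_i\le m_i\le e_{i-1}\ \text{ if }z_i\ne z_{i-1},\qquad e_i\le m_i+e_{i-1}\le2e_{i-1}\ \text{ if }z_i=z_{i-1}.\tag{4}$$
Admissibility gives $e_t\ge1$, and (a) follows.

Now suppose that step $i+1$ is live. We distinguish three cases, using $D(0)\ge\pi_\emptyset$.

*Case 1: step $i$ is not flat.* We claim that $m_{i+1}\le m_i$.

- If the state changes, then $m_{i+1}\le e_i\le m_i$.
- If the state is kept and $d_i=0$, then $\sigma_{i+1}=\sigma'_i\ne\sigma_i$. Otherwise the configuration would be fixed forever, and step $i+1$ would not be live. The wrong symbol $\sigma_i$ has probability $P'_0(\sigma_i)\ge D(0)\pi_\emptyset P_0(\sigma_i)$, and the right side has order $m_i$.
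- If the state is kept and $d_i\ne0$, then $\sigma'_i\ne\sigma_{i+1}$. The wrong symbol $\sigma'_i$ has probability $P'_0(\sigma'_i)\ge\pi_\emptyset A(\sigma'_i)$, and the right side has order $m_i$.

*Case 2: step $i$ is flat and $\sigma'_i\ne\sigma_i$.* Then $\sigma_i\ne\sigma_{i+1}$ and $P'_0(\sigma_i)\ge\pi_\emptyset^2P_0(\sigma_i)$. Hence $m_{i+1}\le2m_i$.

*Case 3: step $i$ is flat and $\sigma'_i=\sigma_i$.* Then $j_{i+1}=j_i$. Let $l\ge i+2$ be the first later step with $j_l\ne j_i$. It exists and is live, because $j_i$ keeps the state and step $i+1$ is live. Until step $l$ the head moves in direction $d_i$ over copies of $\sigma_i$, and $\sigma_l\ne\sigma_i$.

Put $h=(l-i-1)d_i\ne0$. Before step $i$, relative position $h$ is the cell scanned at step $l-1$, which holds $\sigma_i$. After step $i$, it is the cell scanned at step $l$. We have $P'_h(\sigma_i)\ge\pi_\emptyset P_h(\sigma_i)$, and the right side has order $m_i$. By (P1), $m_l\le m_i$.

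We prove (b) by downward induction on $i$. At the last live step the state changes, so (4) and (a) give $m_i\ge e_i\ge2^{i-t}$. At an earlier step, Case 2 gives $m_i\ge m_{i+1}/2\ge2^{i-t}$, while Cases 1 and 3 give the stronger bound $m_i\ge2^{i+1-t}$.

For (c), step $i+1$ is live, so only Case 2 remains. In that case $k>i$, and the hypothesis of (c) holds for $i+1$. Downward induction gives $m_i\ge m_{i+1}/2\ge2^{i+1-t}$. ∎

*Proof of Theorem 3.3.* Let $a$ be admissible at $u$. By (P2) and Lemma B.1(a), each state error of $j$ has weight at least $2^{\alpha_j(u)-t}$. By (P3) and Lemma B.1(b), each symbol error of $j$ has weight at least $2^{\beta_j(u)-t}$. Sum over $j$ and apply Lemma 3.2. Inputs with different outputs use different tuples at step $t$, which gives $\lambda\ge r(M-1)$. ∎

## C Upper Bounds: Proofs

**Lemma C.1.** *Suppose that all error coordinates of $j_1,\dots,j_h$ have weight at least $\theta$. Then after step $h$, every wrong state and every wrong symbol in every cell has probability of order at least $\theta$.*

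*Proof.* Initially these probabilities are zero. Suppose the assertion holds before step $i$, so that $m_i\ge\theta$. The probabilities $\pi_\emptyset$ and $\pi_j$ for $j\ne j_i$ are at most $1-\mu_{j_i}$, so they have order at least $\theta$. A contribution of $j_i$ to a wrong entry of $S'$, $A$ or $D$ contains an error coordinate of $j_i$. Hence all wrong entries of $S'$, $A$ and $D$ have order at least $\theta$. Each term of a wrong entry of $P'_k$ contains a wrong entry of $D$ or of $\widetilde P$. ∎

*Proof of Theorem 4.1.* For (i), extend a machine attaining $\mathfrak c(q)$ arbitrarily to a code. Give weight $1$ to all errors of its $M'N'$ tuples and weight $0$ to the rest. This weighting is admissible by Lemma C.1 and has cost $(M+N)\mathfrak c(q)$.

We prove (ii) and (iii) together. Let $T$ be the given machine, with states $Q'$ and symbols $\Sigma'$. Put $\Sigma_0=\Sigma$ in case (ii) and $\Sigma_0=\Sigma\setminus\Sigma'$ in case (iii). In both cases $|\Sigma_0|\ge r$.

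**Pivots.** For $k=r,r-1,\dots,1$ in turn, let the *pivot* $(\tau_k,y_k)$ be the last tuple in
$$\big(\Sigma_0\setminus\{\tau_{k+1},\dots,\tau_r\}\big)\times\big(Y\setminus\{y_{k+1},\dots,y_r\}\big).$$
A tuple is *exposed to $k$* if it comes after pivot $k$ and shares its symbol or its state.

No pivot is exposed. No tuple is exposed to two indices $k<l$, since it would be $(\tau_k,y_l)$ or $(\tau_l,y_k)$, and both precede pivot $l$. There are at most $r(M+N-2)$ exposed tuples. In case (ii), a tuple exposed to $k$ has its state in $Y$, because halting tuples come last. By the choice of pivot $k$, it must then be $(\tau_k,y_l)$ or $(\tau_l,y_k)$ with $l>k$. So in case (ii) there are at most $r(r-1)$ exposed tuples.

**The code and its weighting.** Call the $(M'-r)N'$ tuples in $\Sigma'\times(Q'\setminus Y)$ *working tuples*. In either case none of them is a pivot or exposed. Define a code $u$ and a weighting $a$ as follows, using the same weight for all errors of a tuple.

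| Tuple | Instruction | Weight |
|---|---|---|
| working, sent by $T$ to $y_k$ | $(\tau_k,y_k,0)$ | $2^{-s}$ |
| other working tuples | as in $T$ | $2^{-s}$ |
| pivot $k$ | $(\tau_k,y_k,0)$ | $1$ |
| exposed to $k$ | $(\tau_k,y_k,0)$ | $1/2$ |
| all others | arbitrary | $0$ |

By the counts above, $|a|$ is at most the claimed bound. It remains to prove admissibility.

**Doubling.** Let $f(x)=y_k$. The run of $u$ uses only working tuples up to some step $h\le t-s$, and uses pivot $k$ thereafter. In particular $u$ is a classical solution.

After any step from $h$ onwards, let $m$ be the least order of a wrong state or a wrong scanned symbol. Lemma C.1 gives $m\ge2^{-s}$ after step $h$. Consider the contributions to wrong entries of $S'$, $A$ and $D$ in the next step.

- The pivot contributes order at least $1$.
- A tuple $j$ exposed to $k$ has $v(\pi_j)\ge m$ and carries the correct instruction. It contributes order at least $m+\frac12$.
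- Any other tuple $j$ either differs from the pivot in both entries, so that $v(\mu_j)\ge2m$, or precedes the pivot, so that $\pi_j\le\mu_j(1-\mu_{(\tau_k,y_k)})$. Either way it contributes order at least $2m$.
- The term with $\pi_\emptyset$ contributes order at least $2m$ to wrong entries of $S'$ and $A$. It contributes nothing to wrong directions, since the correct direction is $0$.

Also $P'_0(\sigma)\le A(\sigma)+D(-1)+D(1)$. The new value of $m$ is therefore at least
$$\min\big(1,\ m+\tfrac12,\ 2m\big)=\min(1,2m).$$
At least $s$ steps follow step $h$, so $m\ge1$ after step $t$. Thus $a$ is admissible, and Lemma 3.2 completes the proof. ∎

## D Sharpness: Proofs

We prove Theorem 4.2. Logarithms are to base $2$, implied constants are absolute, and $\eta$ is sufficiently small.

**The problems.** Name the states $y_0,y_1$ (the outputs), $g_1,\dots,g_b$, and $Z=\{0,\dots,M-b-3\}$, with $\mathrm{init}=0$. Divide the alphabet into the blank, two binary digits, a set $R$ of $2b+4$ *queries*, two unused symbols, and a set $\Gamma$ of $N-2b-9$ *data letters*. Encode $\Gamma$ injectively by $b$-bit strings, and write $\langle z\rangle$ for the $b$-bit expansion of $z\in Z$.

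For a permutation $H$ of $\Gamma\times Z$, the problem $q_H$ has uniformly distributed inputs
$$x=\langle z\rangle\,\delta\,\rho,\qquad z\in Z,\ \delta\in\Gamma,\ \rho\in R,$$
occupying cells $1,\dots,b+2$. Write $H(\delta,z)=(\delta',z')$. Of the queries, $b$ ask for the bits of $z'$ and $b$ ask for the bits of $\delta'$, with answer $y_0$ or $y_1$ according to the bit. Two further queries always have answer $y_0$, and two always have answer $y_1$. The list of answers for a pair $(\delta,z)$ determines $H(\delta,z)$.

The following machine solves $q_H$. It reads $\langle z\rangle$ using the update $z\mapsto2z+\text{digit}\bmod|Z|$. On $\delta$ it writes $\delta'$, enters $z'$ and moves right. If the query asks for bit $i$ of $\delta'$, it enters $g_i$, moves left and answers at the next step. It answers all other queries at once. This machine uses $N-2$ symbols and halts within $b+3=t-s$ steps.

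Now fix *any* classical solution $u$ of $q_H$ and any admissible weighting $a$ at $u$. Call a tuple *$Q$-heavy* if all its state errors have weight at least $2^{-s}=2^{b+3-t}$. Define *$\Sigma$-heavy* in the same way for symbol errors. We will recover $H$ from the heavy entries of $u$ and a small amount of other data.

Step $i$ scans a cell numbered at most $i$. So the first $b$ steps depend only on $z$, and the first $b+1$ depend only on $(\delta,z)$. The run is independent of $\rho$ until it scans the query cell. It must do so by step $t$, since the answer depends on $\rho$. Call the pair $(\delta,z)$ *fast* if this happens at step $b+2$, and *slow* otherwise. Call it *good* if $m_{b+2}\ge2^{-s}$ for at least one query, and *bad* otherwise.

**Lemma D.1.** *Every slow pair is good, and has a query for which $e_{b+2}\ge2^{-s}$. At most $4M(|R|+1)$ pairs are bad.*

*Proof.* For a slow pair, let $k$ be the step that first moves onto the query cell, so that $b+2\le k<t$. Choose a constant query that differs from $\sigma'_k$ and whose answer differs from $z_k$. Then step $k$ is not flat and step $k+1$ is live. Lemma B.1(c) gives $m_{b+2}\ge2^{-s}$. Step $b+3$ is live too, so (3) and Lemma B.1(b) give $e_{b+2}\ge m_{b+3}\ge2^{-s}$.

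A bad pair is therefore fast. Let $\delta^*$ and $z^*$ be the symbol written and the state entered at step $b+1$. Step $b+2$ uses the tuple $(\rho,z^*)$. It is flat exactly when $\rho$ lies in one of
$$R_+=\{\rho:u(\rho,z^*)=(\square,z^*,1)\},\qquad R_-=\{\rho:u(\rho,z^*)=(\delta^*,z^*,-1)\}.$$
All queries in $R_+$ produce the same configuration after step $b+2$, so they have a common answer. The same holds for $R_-$. For any other query, step $b+3$ is not live, by Lemma B.1(c) and badness. Its answer is then the next state in the instruction $u(\rho,z^*)$.

Thus the list of answers is determined by $z^*$, the set $R_-$ and two bits. For fixed $z^*$, the sets $R_-$ belonging to different $\delta^*$ are disjoint, so $R_-$ takes at most $|R|+1$ values. There are at most $4M(|R|+1)$ possible lists. Different pairs have different lists, because $H$ is injective. ∎

Let $B$ consist of all tuples whose symbol is a query, together with the tuples used at step $b+1$ by bad pairs. Then $|B|=O(Mb)=O(\eta MN)$.

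**Lemma D.2.** *On any input, let $i\ge b+1$ and $j_i\notin B$. Then $j_i$ is $Q$-heavy. If the cell written at step $i$ is next scanned at a live step, then $j_i$ is also $\Sigma$-heavy.*

*Proof.* For the first claim we use (P2).

- If $i\ge b+3$, Lemma B.1(a) gives $e_i\ge2^{-s}$.
- If $i=b+2$, the pair is slow, since $j_i\notin B$. Then $j_i$ is independent of the query, and Lemma D.1 applies.
- If $i=b+1$, the pair is good and $j_i$ is independent of the query. For a query witnessing goodness, $e_{b+1}\ge m_{b+2}\ge2^{-s}$.

For the second claim, let $k$ be the step at which the cell is next scanned. If $k\ge b+3$, use (P3) and Lemma B.1(b). Otherwise $i=b+1$ and $k=b+2$, so the head stays put at step $b+1$ whatever the query. Apply (P3) with a query witnessing goodness. ∎

Let $I_Q$ be the union of $B$ with the set of $Q$-heavy tuples, and define $I_\Sigma$ likewise.

**Lemma D.3.** *The following data determine $H$:*

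1. *for each $z\in Z$, the state, the head position and the contents of cells $2-b,\dots,b$ after step $b$;*
2. *the directions of all instructions of $u$, and the sets $I_Q$ and $I_\Sigma$;*
3. *the next states of the tuples in $I_Q$, and the written symbols of the tuples in $I_\Sigma$.*

*Proof.* Given an input, item 1 supplies the whole configuration after step $b$. Simulate the remaining steps, marking a cell as unknown when it is written by a tuple outside $I_\Sigma$. By Lemma D.2 every required next state is available.

Stop after step $t$, or just before scanning an unknown cell. In the second case the step about to be taken is not live, by Lemma D.2. In both cases the current state is therefore the final state. This recovers every answer, and hence $H$. ∎

*Proof of Theorem 4.2.* Items 1 and 2 have at most
$$G=\big(M(2b+1)N^{2b}\big)^M\,12^{MN}$$
possible values, and $\log G=O(Mb^2+MN)=O(\eta bMN)$. Given these, item 3 has $M^{|I_Q|}N^{|I_\Sigma|}$ possible values. So for any $V>0$, at most $GV$ permutations $H$ admit a pair $(u,a)$ with $M^{|I_Q|}N^{|I_\Sigma|}\le V$.

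Put $L=|\Gamma||Z|=(1-O(\eta))MN$ and $V=2^{-MN}L!/G$. For all but a fraction $2^{-MN}$ of the permutations, every classical solution with every admissible weighting satisfies
$$|I_Q|\log M+|I_\Sigma|\log N>\log V\ge MN\log(MN)-O(\eta bMN).$$
Here we used $L!\ge(L/e)^L$, $\log(MN)\le2b$ and $\eta b\ge1$. Fix such an $H$ and put $q=q_H$.

The deficits $\Delta_Q=MN-|I_Q|$ and $\Delta_\Sigma=MN-|I_\Sigma|$ are nonnegative, and the last inequality says
$$\Delta_Q\log M+\Delta_\Sigma\log N=O(\eta bMN).$$
The function $x/\log x$ increases for $x\ge3$, and $\log\max(M,N)\ge b-1$. Hence
$$M\Delta_Q+N\Delta_\Sigma\le\frac{\max(M,N)}{b-1}\big(\Delta_Q\log M+\Delta_\Sigma\log N\big)=O\big(\eta(M+N)MN\big).$$
Let $n_Q\ge|I_Q|-|B|$ and $n_\Sigma\ge|I_\Sigma|-|B|$ be the numbers of $Q$-heavy and $\Sigma$-heavy tuples. Since $|B|=O(\eta MN)$, we obtain
$$(M-1)n_Q+(N-1)n_\Sigma\ge(1-O(\eta))(M+N)MN.\tag{5}$$
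The cost $|a|$ is at least $2^{-s}$ times the left side. This holds for every $u$ and every admissible $a$, so Lemma 3.2 gives the stated bound on $\lambda$.

Finally, apply (5) to the weighting in the proof of Theorem 4.1(i). There $n_Q=n_\Sigma=\mathfrak c(q)$, and so $\mathfrak c(q)\ge(1-O(\eta))MN$. ∎
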